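# Optimal Modal Sequences under a Large Switching Budget: A Limit Law for Commuting Ties, and Aperiodicity with Three Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the best schedule with at most $N$ transitions among finitely many smooth modes, with no state or terminal constraints. Both the modal sequence and the switching times are free. We assume that modes which are tied in the minimum principle have commuting differences; this is automatic for two modes and for additive inputs. We prove that $N^2$ times the gap to the relaxed optimum converges, and we identify the limit through a problem on periodic cycles. No uniqueness, regularity or second-order sufficiency is required of the relaxed optimum. When the limit is positive, the cycle problem also gives the density of the switching times, and any pattern frequencies that it determines are inherited by optimal schedules. We then find the optimal modal sequences for a family of three constant modes in the plane with a sufficiently anisotropic quadratic cost. They are codings of a circle rotation. Every rational rotation number in $[2/5,3/5]$ occurs on an interval of parameters, and for uncountably many parameters no periodic cycle is optimal.

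**Keywords.** Switched dynamical systems, mode scheduling, optimal control, relaxed controls, Sturmian sequences.

## I. Introduction

Consider a system that follows, at each instant, one of $m$ vector fields, together with an integral cost:

$$\dot x(t)\in\{g_i(x(t))\}_{i\in A},\qquad x(0)=x_0,\qquad J=\int_0^T L(x(t))\,dt. \tag{1}$$

A schedule consists of a sequence of modes and of the times at which they change. For a fixed sequence, Xu and Antsaklis [19] and Egerstedt, Wardi and Axelsson [13] optimized the times by gradient methods. Ref. [13] also computed the sensitivity of $J$ to the insertion of a mode, on which later scheduling algorithms were built [4], [9]. These algorithms aim at first-order conditions. Another approach solves a relaxed problem, in which modes may be mixed, and then rounds its solution [5], [17], [18]. Penalization of the total variation of the control is studied in [10], with rates for Fuller-type chattering.

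Ref. [13] points beyond switching times to the determination of the modal sequence, and it anticipates that good schedules may have to switch often. In this regime first-order information says least. Where the relaxed optimum mixes several modes, all insertion gradients among them vanish, and so they do not indicate in which order, or how often, the modes should be visited. This paper addresses that question for globally optimal schedules with a large number $N$ of transitions.

Let $J_N$ be the optimal cost with at most $N$ transitions, and let $J^*$ be the relaxed optimum. Assume that the data are $C^2$ and that tied modes have commuting differences (Assumptions 2.1 and 2.2). Theorem 4.1 states that

$$\lim_{N\to\infty}N^2(J_N-J^*)=\min_u\Big(\int_0^T\kappa(u(t),Q_t)^{1/3}dt\Big)^3 .$$

Here $u$ ranges over the relaxed minimizers, $Q_t$ is an explicit quadratic form, and $\kappa$ is the value of a problem on periodic cycles. When the limit is positive, the theorem also transfers pattern frequencies from that problem to optimal schedules.

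One might expect the cycle problem to be solved by some cycle, because the durations are free and can absorb any irrational proportion of the modes. This is true for two modes. Theorem 5.1 shows that it is false for three, and determines the optimal sequences for a planar family with a strongly anisotropic cost. As a consequence, there is a system with three affine modes on which long runs of cycles from any finite stock are asymptotically suboptimal, whatever their switching times.

The closest earlier limit laws are those of Müller [16] and Alberti and Müller [2] for scalar sawtooth microstructures, and those of Bini and Buttazzo [6] and Colombo, Ibeas and Balaguer [12] for sampling grids. In particular, [12] obtains an $N^{-2}$ law with a cube-root density near a smooth coercive minimizer of a bilinear problem. None of these problems has a modal sequence to be chosen. Sturmian optima are known in discrete time [7], [15], and noncyclic optima are known in inventory control [1]. Section V borrows the non-crossing principle of Aubry–Mather theory [3] and the use of effective potentials [11]. The additional work there is to derive a twist structure from unrestricted schedules and to carry it across a change of mode.

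Section II formulates the problem. Section III derives a local formula for the cost, and Section IV proves the limit law. Section V treats the three-mode family, and Section VI concludes.

## II. Problem Formulation and the Cycle Problem

**Assumption 2.1.** The set $A$ has $m<\infty$ elements. The functions $g_i:\mathbb R^n\to\mathbb R^n$ and $L:\mathbb R^n\to\mathbb R$ are $C^2$, and the $g_i$ grow at most linearly.

Let $\Delta\subset\mathbb R^A$ be the unit simplex, with vertices $\mathbf e_i$, and write $g_y=\sum_i y_ig_i$ for $y\in\mathbb R^A$. A *relaxed control* is a measurable map $u:[0,T]\to\Delta$. Its state and costate are defined by

$$\dot x=g_u(x),\quad x(0)=x_0,\qquad \dot p=-Dg_u(x)^Tp-\nabla L(x),\quad p(T)=0 .$$

A *schedule* $w$ is a piecewise-constant control with values in the vertices. Its maximal intervals of constancy are its *arcs*, their number is $\nu(w)$, and their modes form its *modal sequence*. Thus $J_N=\min\{J(w):\nu(w)\le N+1\}$ and $J^*=\min_uJ(u)$.

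We use the following standard facts (see, e.g., [8]). The relaxed controls form a weak\* compact set in which schedules are dense. The map $u\mapsto(x,p)$ is continuous from this set to the uniform norm. Along $v_\theta=v+\theta(w-v)$,

$$\frac{d}{d\theta}J(v_\theta)=\int_0^T p_\theta^T\,g_{w-v}(x_\theta)\,dt, \tag{2}$$

which is the integrated form of the insertion gradient of [13]. Hence a relaxed minimizer $u(t)$ is supported, for almost every $t$, in the set of *tied modes*

$$S(t)=\operatorname{argmin}_{i\in A}\ p(t)^Tg_i(x(t)).$$

For $S\subset A$, let $V_S$ be the space of vectors that are supported in $S$ and whose entries sum to zero. For $\lambda\in\Delta$, put $V_\lambda=V_{\operatorname{supp}\lambda}$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$.

**Assumption 2.2.** For every relaxed minimizer and almost every $t$, we have $[g_y,g_z]=0$ in a neighborhood of $x(t)$ for all $y,z\in V_{S(t)}$.

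This holds whenever at most two modes are tied at almost every time, and in particular for every two-mode system. It holds for any number of modes of the form $f(x)+b_i$. It also holds when a controller attends to one of $m$ dynamically decoupled subsystems at a time, with an arbitrary joint cost.

Along a relaxed minimizer, define a quadratic form on $V_{S(t)}$ by

$$Q_t(y)=\tfrac12\,p^T[g_y,[g_y,g_{u(t)}]]+\tfrac12\,(g_y\cdot\nabla)^2L, \tag{3}$$

evaluated at $(x(t),p(t))$. This is the generalized Legendre–Clebsch form [14]. Corollary 3.1 verifies that it is nonnegative on $V_{u(t)}$ almost everywhere.

Now fix $\lambda\in\Delta$ and a nonnegative quadratic form $Q$ on $V_\lambda$. A *cycle* is a periodic schedule $w$ with mean $\lambda$, together with a primitive $y:\mathbb R\to V_\lambda$ of $w-\lambda$. For a cycle of period $P$, let $\nu(w)$ denote the number of switches per period. The *cycle problem* is

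$$\kappa(\lambda,Q)=\inf_w\kappa(w),\qquad \kappa(w)=\Big(\frac{\nu(w)}{P}\Big)^2\frac1P\int_0^PQ(y)\,dt. \tag{4}$$

The value $\kappa(w)$ is unchanged by a dilation of time.

**Proposition 2.1.** Let $Q(y)=\sum q_iy_i^2$ with $q_i\ge0$, and put $c_i=q_i\lambda_i^2(1-\lambda_i)^2$. Then $\kappa\ge\frac1{12}(\sum c_i^{1/3})^3$. If the $c_i$ with $i\in\operatorname{supp}\lambda$ are equal, then visiting each of these modes once per period attains the bound. In particular, if $\operatorname{supp}\lambda=\{i,j\}$, then for every $Q$ alternation is optimal and

$$\kappa=\tfrac13\lambda_i^2\lambda_j^2\,Q(\mathbf e_i-\mathbf e_j).$$

*Proof.* The case of one mode is trivial. Otherwise, let mode $i$ have $\nu_i$ arcs per period. Then $y_i$ has slope $1-\lambda_i$ on $\nu_i$ intervals of total length $\lambda_iP$, and slope $-\lambda_i$ on the $\nu_i$ complementary intervals. An affine function of slope $s$ on an interval of length $\ell$ has square integral at least $s^2\ell^3/12$. By convexity, $\int_0^Py_i^2\ge\lambda_i^2(1-\lambda_i)^2P^3/(12\nu_i^2)$. Hölder's inequality and $\sum\nu_i=\nu$ give the bound. If the $c_i$ agree, all the inequalities are equalities when $\nu_i=1$ and $y$ has mean zero. ∎

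To keep track of patterns, fix a set $W$ of words of length $k$ in the alphabet $A$. Let $\#_W(w)$ count their occurrences in the modal sequence of $w$, per period in the case of a cycle. When $\kappa>0$, we say that $W$ *has frequency $f$ at* $(\lambda,Q)$ if $\#_W/\nu\to f$ along every minimizing sequence of (4).

For $|\beta|\le1/(2k+2)$, put $\nu_\beta=\nu+\beta\#_W$. This gives each arc a weight in $[1/2,2]$. Absorbing an arc into a neighbor lowers $\nu$ by at least one and changes $\#_W$ by at most $k+1$, so it does not increase $\nu_\beta$. Define

$$\Lambda_\beta(\lambda,Q)=\inf_{\text{cycles}}\frac1P\Big(\int_0^PQ(y)\,dt+\nu_\beta(w)\Big).$$

Optimizing over dilations gives

$$\Lambda_\beta=c_0\inf_w\kappa(w)^{1/3}\big(1+\beta\#_W/\nu\big)^{2/3},\qquad c_0=3\cdot4^{-1/3}.$$

Therefore $\Lambda_0=c_0\kappa^{1/3}$ and $|\Lambda_\beta-\Lambda_0|\le|\beta|\Lambda_0$. Near-minimizers for $\Lambda_\beta$ form a minimizing sequence for (4) as $\beta\to0$. Hence, if $W$ has frequency $f$,

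$$\frac{d\Lambda_\beta}{d\beta}\Big|_{\beta=0}=\tfrac23f\Lambda_0. \tag{5}$$

For a fixed support of $\lambda$, rescaling the arcs mode by mode exhibits $\Lambda_\beta$ as an infimum of continuous functions of $(\lambda,Q)$. It is thus Borel measurable. It is also bounded when $Q$ is bounded.

The following lemma permits a penalized drift in the cycle problem. It does not require $Q$ to be definite.

**Lemma 2.1.** There is a constant $C=C(\lambda,Q,W)$ with the following property. Let $M\ge1$, let $w$ be a schedule on $[0,P]$ using only modes in $\operatorname{supp}\lambda$, and let $y,r:[0,P]\to V_\lambda$ satisfy $\dot y=w-\lambda-r$, with $y$ Lipschitz. Then

$$E:=\int_0^P\big(Q(y)+M^2Q(r)\big)dt+\nu_\beta(w)\ \ge\ (\Lambda_\beta-CM^{-1/4})P-C\Big|\int_0^P(w-\lambda)\,dt\Big|-CM .$$

*Proof.* We may assume that $E\le\Lambda_\beta P$. We will turn $w$ into a cycle. Every $z\in V_\lambda$ is the displacement $\int(w'-\lambda)$ of a *connector* $w'$ with at most $m$ arcs and duration at most $C|z|$: use the durations $z_i+s\lambda_i$ with $s=\max|z_i|/\lambda_i$.

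Put $B=M^{1/4}$. By averaging over the offset, choose grid points $t_j\in[0,P]$ at spacing $B^3$ such that $\sum Q(y(t_j))\le E/B^3$. By the Cauchy–Schwarz inequality, also

$$\sum_j Q\Big(\int_{t_j}^{t_{j+1}}r\Big)\le B^3E/M^2\le E/B^3 .$$

Keep the block $[t_j,t_{j+1}]$ if $Q(y(t_j))$, $Q(y(t_{j+1}))$ and $Q(\int_{t_j}^{t_{j+1}}r)$ are all at most $B$. The total length that is not kept is at most $CP/B+2B^3$.

Build a path $\tilde y$ from the origin as follows, working modulo $\ker Q$. For each kept block, use a connector to reach $y(t_j)$, run the block of $w$, and use a connector to return to $0$. Choose the displacements of these connectors orthogonal to $\ker Q$.

On the block, $\tilde y-y=\int_{t_j}^tr$ modulo $\ker Q$. Hence $\int Q(\tilde y-y)\le B^6E/M^2=E/B^2$ over the kept blocks, and $\int Q(\tilde y)$ exceeds $\int Q(y)$ there by at most $3E/B$. The connectors and the cuts add at most $CB^{3/2}$ per block to $\int Q+\nu_\beta$, and so at most $CP/B$ in total.

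The final displacement lies in $\ker Q$, and its norm is at most $|\int_0^P(w-\lambda)|+CP/B+CB^3$. Cancel it by connectors whose displacements lie in $\ker Q$ and have norm at most one. Each of these costs at most $C$. The result is a cycle, so its cost is at least $\Lambda_\beta$ times the kept length. Rearranging gives the claim. ∎

## III. A Local Formula for the Cost

Fix a relaxed minimizer $u$. Call $t_0\in(0,T)$ *regular* if it satisfies the following three conditions:

1) It is a Lebesgue point of $u$, and $\operatorname{supp}u(t_0)\subset S(t_0)$.
2) The commutation in Assumption 2.2 holds at $t_0$.
3) It is not an isolated zero of any of the functions $p^T(g_i-g_j)(x)$.

Isolated zeros are countable, so almost every time is regular.

Fix a regular $t_0$, and write $\lambda=u(t_0)$, $S=S(t_0)$ and $Q=Q_{t_0}$. For $y\in V_S$, consider the functions of $(x,p)$ given by

$$\psi_y=p^Tg_y,\qquad \phi_y=p^T[g_y,g_\lambda]+g_y\cdot\nabla L .$$

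Along any control $v$ we have $\frac d{dt}(p^TX)=p^T[g_v,X]-X\cdot\nabla L$ for every $C^1$ field $X$. Therefore, while $v$ is supported in $S$ and the state is near $x(t_0)$,

$$\dot\psi_y=-\phi_y,\qquad \dot\phi_y=\chi_y(x,p)+2Q^{x,p}(v-\lambda,y). \tag{6}$$

Here $\chi_y$ is continuous, and

$$2Q^{x,p}(z,y)=p^T[g_z,[g_y,g_\lambda]]+(g_z\cdot\nabla)(g_y\cdot\nabla)L .$$

This bilinear form is symmetric, by commutation and the Jacobi identity. At $(x(t_0),p(t_0))$ it is the polarization of $Q$.

Since $S(t)\subset S$ near $t_0$, Eq. (6) applies to $u$. For $y=\mathbf e_i-\mathbf e_j\in V_S$, the zeros of $\psi_y$ accumulate at $t_0$. By Rolle's theorem, so do those of $\phi_y$. Moreover, $\phi_y$ has derivative $\chi_y$ at the Lebesgue point $t_0$. Consequently, for all $y\in V_S$,

$$\chi_y(x(t_0),p(t_0))=0,\qquad \phi_y(x(t),p(t))=o(|t-t_0|). \tag{7}$$

**Lemma 3.1.** For every $\delta>0$ there is an $\eta>0$ with the following property. Let $I=[t_1,t_2]$ contain $t_0$, with $0<|I|<\eta$. Let $v$ and $w$ be relaxed controls that agree outside $I$ and are supported in $S$ on $I$. Suppose that $w-v=\ddot Y$ on $I$, where $Y:I\to V_S$ and $\dot Y(t_1)=\dot Y(t_2)=0$. Suppose also that the pair $(x,p)$ of every control between $v$ and $w$ differs from that of $u$ by at most $\eta$ on $I$, and by at most $\eta|I|$ at $t_1$ and $t_2$. Then

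$$\Big|J(w)-J(v)+\int_IQ(w+v-2\lambda,Y)\,dt\Big|\le\delta\,|I|\max_I|Y|. \tag{8}$$

*Proof.* By (2), (6) and two integrations by parts,

$$\frac d{d\theta}J(v_\theta)=\big[\phi_Y\big]_{t_1}^{t_2}-\int_I\big(\chi_Y+2Q^{x,p}(v_\theta-\lambda,Y)\big)dt,$$

with all terms evaluated along $v_\theta$. The function $\phi_y$ is $C^1$, so by (7) the boundary term is $o(1)|I|\max|Y|$ as $\eta\to0$. By (7) and continuity, dropping $\chi_Y$ and replacing $Q^{x,p}$ by $Q$ causes an error of the same size. Integration over $\theta\in[0,1]$ gives (8). ∎

**Corollary 3.1.** Let $w$ be a control on $I$, supported in $S$, with $\int_Iw=\int_Iu$. Let $u^w$ equal $w$ on $I$ and $u$ elsewhere, and put $y_w(t)=\int_{t_1}^t(w-\lambda)$. Then, uniformly in $w$ as $I$ shrinks to $t_0$,

$$J(u^w)-J^*=\int_IQ(y_w)\,dt+o(|I|^3). \tag{9}$$

In particular, $Q\ge0$ on $V_\lambda$.

*Proof.* The integrals of the controls over $I$ agree. Hence the deviations of $(x,p)$ are $O(|I|)$ on $I$ and $O(|I|^2)$ at its ends. Apply Lemma 3.1 with $v=u$ and $Y=\int_{t_1}^t(y_w-y_u)=O(|I|^2)$. Integrating by parts, and using $y_u=o(|I|)$ and $y_w(t_2)=y_u(t_2)$, gives (9).

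For small $z\in V_\lambda$, let $w$ be the mean of $u$ over $I$, plus $z$ on the first half of $I$ and minus $z$ on the second half. Then (9) reads $0\le Q(z)|I|^3/12+o(|I|^3)$. ∎

## IV. The Limit Law

Assumptions 2.1 and 2.2 are in effect throughout this section. We first study the penalized cost

$$F_\varepsilon(w)=\varepsilon^{-2}\big(J(w)-J^*\big)+\varepsilon\,\nu(w),$$

where $\varepsilon\to0$ along an arbitrary sequence. Given a relaxed minimizer $u$, write $\Lambda_\beta(t)=\Lambda_\beta(u(t),Q_t)$. For an interval $I_0\subset[0,T]$, let $\#_W(w;I_0)$ count the occurrences that begin in $I_0$.

The lower bound compares a schedule with a smoothed copy of itself. That copy costs at least $J^*$, however slowly it converges to $u$. This is why no growth condition is needed.

**Proposition 4.1.** If the schedules $w_\varepsilon$ converge weakly\* to a relaxed minimizer $u$, then

$$\liminf_{\varepsilon\to0}\big(F_\varepsilon(w_\varepsilon)+\varepsilon\beta\,\#_W(w_\varepsilon;I_0)\big)\ge\int_0^T\Lambda_0\,dt+\int_{I_0}(\Lambda_\beta-\Lambda_0)\,dt. \tag{10}$$

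*Proof.* Fix $\delta>0$ and a regular time $t_0$ that is a Lebesgue point of $\Lambda_\beta$. We claim that every sufficiently short closed interval $I\ni t_0$ has the following property. If relaxed controls $w_\varepsilon\rightharpoonup u$ are schedules on $I$, then they can be changed on $I$ into controls $v_\varepsilon\rightharpoonup u$ such that

$$\liminf_{\varepsilon\to0}\Big(\varepsilon^{-2}\big(J(w_\varepsilon)-J(v_\varepsilon)\big)+\varepsilon\nu_\beta(w_\varepsilon|_I)\Big)\ge\int_I\Lambda_\beta\,dt-5\delta|I|. \tag{11}$$

To prove this, first choose $M$ so that $CM^{-1/4}\le\delta$ in Lemma 2.1. Then take $I$ short, and finally take $\varepsilon$ small.

*Step 1: modes that are not tied.* Along $u$, the quantities $p^T(g_j-g_i)$ with $j\notin S$ and $i\in S$ have a positive lower bound on $I$. The arcs of $w_\varepsilon$ in $I$ whose modes lie outside $S$ have total length tending to zero. Absorb them successively into neighbors whose modes lie in $S$, and call the result $w$. All controls between $w_\varepsilon$ and $w$ converge weakly\* to $u$, so (2) gives $J(w)\le J(w_\varepsilon)$. The count $\nu_\beta$ has not increased.

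*Step 2: smoothing.* Put $h=M\varepsilon$. Let $v=v_\varepsilon$ solve $v-h^2\ddot v=w$ on $I$, with $\dot v=0$ at both ends. Then $v$ is the convolution of the even periodic extension of $w|_I$ with $e^{-|t|/h}/(2h)$. So $v$ is a relaxed control supported in $S$, and $w\mapsto v$ is a contraction in $L^1(I)$.

The function $Y=-h^2(v-\lambda)$ satisfies $\ddot Y=w-v$, $|Y|\le2h^2$ and $\dot Y=O(h)$. In particular, $v_\varepsilon\rightharpoonup u$. Lemma 3.1, with $\delta/(2M^2)$ in place of $\delta$, gives

$$J(w)-J(v)\ge D(w)-\delta|I|\varepsilon^2,\qquad D(w):=h^2\int_IQ(w+v-2\lambda,\,v-\lambda)\,dt .$$

*Step 3: tied modes outside $\operatorname{supp}\lambda$.* Absorb the arcs of these modes as well, obtaining $\tilde w$. Since $t_0$ is a Lebesgue point, the upper limits as $\varepsilon\to0$ of $\|w-\tilde w\|_{L^1(I)}$ and of $|\int_I(\tilde w-\lambda)|$ are both $o(|I|)$. Hence

$$|D(w)-D(\tilde w)|\le Ch^2\|w-\tilde w\|_{L^1(I)}\le\delta|I|\varepsilon^2 .$$

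Let $\tilde v$ be the smoothing of $\tilde w$, and put $r=\tilde v-\lambda$ and $y=-h^2\dot{\tilde v}$. Both take values in $V_\lambda$, and $\dot y=\tilde w-\lambda-r$. An integration by parts gives

$$D(\tilde w)=\int_I\big(Q(y)+2h^2Q(r)\big)dt .$$

Divide both time and $y$ by $\varepsilon$, and apply Lemma 2.1 with $P=|I|/\varepsilon$. This yields

$$\varepsilon^{-2}D(\tilde w)+\varepsilon\nu_\beta(\tilde w)\ge(\Lambda_\beta(t_0)-\delta)|I|-C\Big|\int_I(\tilde w-\lambda)\Big|-CM\varepsilon,$$

and (11) follows.

By Vitali's covering theorem, finitely many disjoint intervals of this kind cover $[0,T]$ up to measure $\delta$. We may take each of them either inside $I_0$, with weight $\beta$, or outside $I_0$, with weight $0$. Apply (11) to them one after another. The final control costs at least $J^*$. All arc weights are positive, and the finitely many cuts change the weighted count by $O(1)$. Summing and letting $\delta\to0$ proves (10). ∎

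For the upper bound we need a crude rounding on a small exceptional set of times. Second-order approximation of linear modes is studied in [17]; the version needed here follows from Carathéodory's theorem.

**Lemma 4.1.** For every relaxed control $u$ on an interval, there is a schedule with at most $m^2$ arcs that has the same integrals $\int u_i$ and $\iint_{s<t}u_i(s)u_j(t)\,ds\,dt$ for all $i,j$.

*Proof.* By weak\* density and compactness, it suffices to treat a schedule $u$. Fix $i$. The total time of mode $i$ and the double integrals with indices $(i,j)$, $j\ne i$, are $m$ linear functions of the durations of the $i$-arcs. By Carathéodory's theorem for cones, they keep their values for some nonnegative durations of which at most $m$ are positive. The integrals with indices $(j,i)$ and $(i,i)$ are determined by these values and the total times. The remaining integrals are unaffected. Repeat this for each $i$. ∎

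**Proposition 4.2.** For every relaxed minimizer $u$, we have $\limsup_{\varepsilon\to0}\inf_wF_\varepsilon(w)\le\int_0^T\Lambda_0\,dt$.

*Proof.* Append the accumulated cost to the state, so that the modes become $G_i=(g_i,L)$. Fix $\delta>0$. For an integer $M\geq 1$, divide $[0,T]$ into cells of length $h=T/\lceil T/(M\varepsilon)\rceil$. On each cell $I=[t_1,t_2]$ we will choose a schedule $w_I$ with $\int_Iw_I=\int_Iu$.

Put $\zeta_I=\max_{t\in I}|\int_{t_1}^t(w_I-u)|$. Let $d_I$ be the distance between the extended states that $w_I$ and $u$ produce at $t_2$, when both start from the optimal state at $t_1$. The concatenation $w$ of the $w_I$ satisfies

$$J(w)-J^*\le\sum_I\big(J(u^{w_I})-J^*\big)+C\Big(\sum_Id_I\Big)\Big(\sum_Ih\zeta_I\Big). \tag{12}$$

To see this, integrate by parts in the state and variational equations. This shows that the flows of $w_I$ and $u$ across $I$ differ by $O(h\zeta_I)$ in $C^1$ on compact sets. The cost-to-go under $u$ is uniformly $C^2$ on compact sets. So the effect on the final cost of replacing $u$ on $I$ is an $O(h\zeta_I)$-Lipschitz function of the state at $t_1$. Replace the cells from left to right. By Gronwall's inequality, that state has moved by $O(\sum d_I)$, which proves (12).

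Call a cell *$B$-good* if $w_I$ can be chosen so that $\zeta_I\le B\varepsilon$, $d_I\le B\varepsilon^2$, and

$$\varepsilon^{-2}\big(J(u^{w_I})-J^*\big)+\varepsilon\nu(w_I)\le\int_I\Lambda_0\,dt+\delta h+B\varepsilon. \tag{13}$$

Let $t_0$ be a regular time that is a Lebesgue point of $\Lambda_0$. We claim that there is a $B$ such that, for every $M$, the cell containing $t_0$ is $B$-good for all small $\varepsilon$.

Take a cycle whose value is within $\delta$ of $\Lambda_0(t_0)$. We may assume that its primitive has mean zero. Dilate it by $\varepsilon$. On $I$, use a connector to reach its path, run as many periods as leave room for a connector back to $0$, and return. Fill the remaining time, which is $O(\varepsilon)$, with at most $m$ arcs in the proportions $\lambda$. If the connectors do not fit, use only this filling. The resulting schedule $w$ has mean $\lambda$, and

$$|y_w|\le C\varepsilon,\qquad \Big|\int_Iy_w\Big|\le C\varepsilon^2,\qquad \varepsilon^{-2}\int_IQ(y_w)+\varepsilon\nu(w)\le(\Lambda_0(t_0)+\delta)h+C\varepsilon,$$

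where $C$ does not depend on $M$.

Since $\int_Iu=h\lambda+o(h)$, we can match $\int_Iu$ exactly by compressing $w$ by a factor $1-o(1)$ and appending at most $m$ arcs with modes in $S$. This changes $y_w$ by $o(\varepsilon)$. Now (9) gives (13), and the bound on $\zeta_I$ is clear.

Finally, expand both flows to second order. The first-order terms and the symmetric second-order terms agree. The brackets $[G_y,G_z]$ with $y,z\in V_S$ vanish. What remains is

$$d_I=\big|[G_\lambda,G_z]\big|+O(h^3),\qquad z=\int_I(y_w-y_u)\,dt,$$

with the bracket evaluated at the state at $t_1$. This proves the claim.

The set of times for which a given $B$ has the claimed property is measurable and increases with $B$. Fix $B\ge1$ so that its complement has measure less than $\delta$. For every $M$, the cells that are not $B$-good then have total length at most $2\delta$ when $\varepsilon$ is small.

Split each such cell into $M$ equal parts and apply Lemma 4.1 to each part. The second-order expansions of the flows agree on each part. Hence $d_I\le Ch\varepsilon^2$, $\zeta_I\le C\varepsilon$, and the left side of (13) is at most $Ch$. Inserting all these bounds in (12) gives

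$$\limsup_{\varepsilon\to0}\inf_wF_\varepsilon(w)\le\int_0^T\Lambda_0\,dt+C\delta+CB^2/M .$$

Let $M\to\infty$ and then $\delta\to0$. ∎

Call schedules $w_N$ *asymptotically optimal* if they have at most $N$ switches and $J(w_N)=J_N+o(N^{-2})$, where $N\to\infty$ along some sequence.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, the functional $\mathcal K(u)=\int_0^T\kappa(u(t),Q_t)^{1/3}dt$ attains a minimum $K_*$ on the set of relaxed minimizers, and

$$\lim_{N\to\infty}N^2(J_N-J^*)=K_*^3. \tag{14}$$

Suppose further that $K_*>0$ and that asymptotically optimal schedules $w_N$ converge weakly\* to $u$. Then $\mathcal K(u)=K_*$. If $W$ has frequency $f(t)$ at $(u(t),Q_t)$ for almost every $t\in I_0$ at which $\kappa>0$, then

$$\frac{\#_W(w_N;I_0)}{N}\longrightarrow\frac1{K_*}\int_{I_0}f(t)\,\kappa(u(t),Q_t)^{1/3}\,dt. \tag{15}$$

In particular, taking $W=A$, the switching times have limiting density $\kappa^{1/3}/K_*$.

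*Proof.* Let $w_\varepsilon$ minimize $F_\varepsilon$ up to $o(1)$. By Proposition 4.2, every weak\* limit point of $w_\varepsilon$ is a relaxed minimizer. Propositions 4.1 and 4.2 then show that this limit point minimizes $\mathcal K$, and that $\inf F_\varepsilon\to c_0K_*$.

Let $(X,Z)$ be a limit point of $\big(\varepsilon^{-2}(J(w_\varepsilon)-J^*),\ \varepsilon\nu(w_\varepsilon)\big)$. Evaluating $F_{c\varepsilon}$ at $w_\varepsilon$ gives

$$c^{-2}X+cZ\ge c_0K_*=X+Z\qquad\text{for all }c>0 .$$

Thus $Z=2X=\frac23c_0K_*$. The limit point is therefore unique, and $XZ^2=K_*^3$.

If $K_*=0$, the choice $\varepsilon=1/N$ proves (14). Otherwise take $\varepsilon=(1+\delta)Z/N$. Then $\nu(w_\varepsilon)\le N$ for large $N$, so the upper limit in (14) is at most $(1+\delta)^2K_*^3$ for every $\delta>0$. Conversely, evaluating $F_{Z/N}$ at an optimal $N$-switch schedule gives

$$N^2(J_N-J^*)/Z^2+Z\ge X+Z-o(1).$$

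This proves (14).

For asymptotically optimal $w_N$ and $\varepsilon=Z/N$, we now have $F_\varepsilon(w_N)\to c_0K_*$. Eq. (10) with $\beta=0$ gives $\mathcal K(u)=K_*$. For general $\beta$ it then gives

$$\liminf\ \varepsilon\beta\,\#_W(w_N;I_0)\ge\int_{I_0}(\Lambda_\beta-\Lambda_0)\,dt .$$

Divide by $\beta$ and let $\beta\to0$ from each side. Eq. (5) and dominated convergence yield (15). ∎

Together with Proposition 2.1, the theorem gives an explicit integrand for every two-mode system, including the example in [13]. With three modes the choice of the sequence becomes a real problem.

## V. A Three-Mode Example

Let $x=(a,b)\in\mathbb R^2$ and $A=\{*,0,1\}$, and consider

$$g_*=(-1,0),\qquad g_s=(1,s-\rho)\quad(s=0,1),\qquad L=a^2+\gamma b^2, \tag{16}$$

where $\rho\in[1/3,2/3]$ and $\gamma>0$ is small. For $x_0=0$, the unique relaxed minimizer is the constant $\lambda=\frac12(1,1-\rho,\rho)$, and $Q(y)=L(g_y)$. The map $y\mapsto g_y$ is an isomorphism from $V_\lambda$ onto $\mathbb R^2$. Cycles are therefore just the closed trajectories of (16).

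For $R\in(0,1)$, define

$$s_j(R)=\lfloor(j+1)R\rfloor-\lfloor jR\rfloor,\qquad \sigma(R)=\ \cdots\,*\,s_0(R)\,*\,s_1(R)\,*\,s_2(R)\cdots .$$

For irrational $R$, the letters $s_j(R)$ form a Sturmian sequence. We will show that the optimal modal sequence is $\sigma(R)$ for some $R=R(\rho)$.

A small absolute constant $\delta$ is fixed first, and $\gamma$ is then taken small, uniformly in $\rho$. In this section the constants $C$ do not depend on $\gamma$ or $\rho$.

It is convenient to charge $4/3$ per switch. Let $e$ be the infimum of $(\int_0^PL\,dt+\frac43\nu)/P$ over all cycles. Up to dilation, this problem has the same minimizers and minimizing sequences as (4). The *action* of a path is

$$\mathcal A=\int(L-e)\,dt+\tfrac43\,(\text{number of switches}).$$

Every cycle has $\mathcal A\ge0$. Put $\mu=e-1$. Consider an arc of duration $\ell$ on which $a$ has midpoint $c$. Together with one switch, it contributes to the action

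$$\tfrac1{12}(\ell-2)^2(\ell+4)+\ell c^2+\int(\gamma b^2-\mu)\,dt. \tag{17}$$

The first two terms are nonnegative, so $\mu\ge0$.

A *tooth* with letter $s$ starts at a point $(0,b)$. It uses mode $*$ for time $\alpha$, mode $s$ for time $\alpha+\alpha'$, and mode $*$ for time $\alpha'$. It ends at $(0,b')$, where $b'=b+(\alpha+\alpha')(s-\rho)$. We call $b$ and $b'$ its *levels*. Its action is

$$\varphi(\alpha)+\varphi(\alpha')+\int(\gamma b(t)^2-\mu)\,dt,\qquad\varphi(\alpha)=\tfrac23(\alpha-1)^2(\alpha+2). \tag{18}$$

A tooth is *tame* if $\alpha$ and $\alpha'$ are within $1/100$ of $1$, and *regular* if they are within $\delta$ of $1$. For a tame tooth, $1/2\le|b'-b|\le3/2$.

Starting from $b=0$, take $\alpha=\alpha'=1$ and choose $s=1$ exactly when $b<0$. This keeps $|b|\le4/3$. Closing a long chain of this kind at bounded cost shows that $\mu\le2\gamma$.

An *anchor* is a passage through $\{a=0,\ |b|\le5\}$ in the interior of a $*$-arc. A *link* is a path from an anchor to an anchor, and it is *elementary* if it contains no other anchor. Links can be concatenated, and their actions add.

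Any two levels $b,b'\in[-5,5]$ are joined by a link of action at most $C\sqrt\gamma$. Indeed, take $k=\lceil\gamma^{-1/2}\rceil$ teeth with $\alpha=\alpha'=1$, choosing $s=1$ exactly when the current level is below $b'$. The final error is at most $4/3$, and at least $k/4$ of the teeth have letter $1$. Changing their parameters by $O(1/k)$ removes the error. By (18), the action is at most $Ck(k^{-2}+\gamma)$.

Closing a link in this way shows that every link has action at least $-C\sqrt\gamma$. Let $U(b)$ be the infimum of the actions of links from level $0$ to level $b$. Then $|U|\le C\sqrt\gamma$, and every link from $b$ to $b'$ has a nonnegative *defect* $\mathcal A-U(b')+U(b)$.

Our main comparison is a reflection. A link of duration $P$ from $b$ to $b'$ can be replaced by the path

$$t\mapsto\big(-a(P-t),\ b+b'-b(P-t)\big).$$

This is a link with the same ends and with the modes in reverse order. Its action $\hat{\mathcal A}$ satisfies

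$$\mathcal A-\hat{\mathcal A}=\gamma(b+b')\,\Theta,\qquad\Theta=\int_0^P\big(2b(t)-b-b'\big)dt. \tag{19}$$

Suppose that the link consists of $k\ge2$ tame teeth with levels $b_0,\dots,b_k$, and that $|b_k-b_0|\le3/2$. Then $\Theta=\sum_j\omega_j(2b_j-b_0-b_k)$, where the two end weights are within $0.02$ of $2$ and the others are within $0.04$ of $4$. It follows that

$$\begin{aligned}\Theta&\ge1&&\text{if all intermediate levels lie above both ends},\\ \Theta&\le-1&&\text{if all intermediate levels lie below both ends}.\end{aligned} \tag{20}$$

**Lemma 5.1.** There is a $c_\gamma>0$ such that every elementary link, other than a single regular tooth, has defect at least $c_\gamma$ times its number of switches. A cycle without anchors has $\mathcal A\ge\gamma\nu$. The function $U$ is Lipschitz, uniformly in $\rho$.

*Proof.* A link consists of full arcs and two half arcs. Charge half a switch to each half arc, so that one of duration $\alpha$ contributes $\varphi(\alpha)/2+\int(\gamma b^2-\mu)$. Call a full arc *good* if its two end values of $a$ are within $\delta$ of $-1$ and $1$, in either order. Call a half arc good if $|\alpha-1|\le\delta$. All other pieces are *bad*.

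On a bad piece of duration $\ell$, the terms that do not involve $\gamma$ or $\mu$ are at least $2c_1(1+\ell)$, where $c_1=c_1(\delta)>0$. So for small $\gamma$ a bad piece contributes at least $c_1$. A good piece contributes at least $-6\gamma$, and at least $\gamma$ if $|b|\ge2$ on it.

In an elementary link, every good full $*$-arc has $|b|>5$. A good rising arc that meets $\{|b|<2\}$ ends with $|b|<4$. It is therefore followed by a bad piece or by the final half arc. Suppose that there are $\nu$ pieces, of which $\nu_{\rm bad}$ are bad. Then at most $\nu_{\rm bad}+3$ good pieces meet $\{|b|<2\}$, and hence

$$\text{defect}\ \ge\ \tfrac12c_1\nu_{\rm bad}+\gamma\nu-C\sqrt\gamma. \tag{21}$$

The same count, without end pieces, proves the statement about cycles.

If $\nu_{\rm bad}\ge1$, the defect is at least $c_1/4+\gamma\nu$. Otherwise the link is a chain of regular teeth. If there are at least two of them, then the intermediate levels all exceed $5$ and both ends lie in $(7/2,5]$, or the mirror image of this holds. By (19) and (20), reflection lowers the action by at least $\gamma$. So the defect is at least $\gamma$. Together with (21), this proves the first statement.

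Finally, a link that nearly attains $U(b)$ has defect at most $C\sqrt\gamma<c_1/4$. It has no bad piece, so its last tooth is regular. Varying $\alpha'$ in that tooth moves the end level at rate at least $1/3$ and changes the action at a bounded rate. Hence $U$ is uniformly Lipschitz. ∎

Let $\omega$ be one of the words $0$, $1$, $01$, $10$. Consider the strip of pairs $b,b'\in[-5,5]$ such that

$$\Big|b'-b-2\sum_{s\text{ in }\omega}(s-\rho)\Big|<10\delta .$$

On this strip, let $h_\omega(b,b')$ be the least action of a chain of tame teeth with letters $\omega$ from $b$ to $b'$.

Without the integral in (18), this is the minimization of a uniformly convex function under one linear constraint. For small $\delta$ its minimizer is interior, and its value is a function of $b'-b$ with positive second derivative. The integral is a polynomial whose coefficients are $O(\gamma)$. By the implicit function theorem, $h_\omega$ is smooth, depends continuously on $(\rho,\mu)$, and satisfies

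$$\partial_1\partial_2h_\omega<0. \tag{22}$$

Reflect the minimizers and use (19) and (20). This shows that $h_{10}-h_{01}\ge\gamma(b+b')$ when $b+b'\ge0$, and that $h_{10}-h_{01}\le\gamma(b+b')$ when $b+b'\le0$. Consequently,

$$\partial_1h_{10}(b,-b)>\partial_1h_{01}(b,-b). \tag{23}$$

Call a continuous function $U'$ on $[-5,5]$ a *potential* if $h_\omega(b,b')\ge U'(b')-U'(b)$ on all four strips. The function $U$ is a potential. An *orbit* of $U'$ is a bi-infinite chain of regular teeth, with letters $s_j$ and levels $b_j\in[-5,5]$, whose $j$th tooth has action $U'(b_{j+1})-U'(b_j)$.

**Lemma 5.2.** Let $(s_j,b_j)$ and $(\tilde s_j,\tilde b_j)$ be orbits of the same potential $U'$.

(i) If $s_j=\tilde s_j$, then $b_{j+1}-\tilde b_{j+1}$ has the same sign as $b_j-\tilde b_j$.

(ii) If $s_j=1$ and $\tilde s_j=0$, then $b_j<\tilde b_j$ and $b_{j+1}>\tilde b_{j+1}$.

*Proof.* Reflection cannot lower the action of two consecutive teeth of an orbit. So the letters $10$ at position $j$ force $b_j+b_{j+2}\le0$, and the letters $01$ force $b_j+b_{j+2}\ge0$. With $\vartheta=2\rho-1$, these inequalities give $b_j\le\vartheta+\delta$ and $b_j\ge\vartheta-\delta$, respectively.

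Every run of equal letters is finite. Therefore $s_j=1$ always implies $b_j\le\vartheta+\delta$, and $s_js_{j+1}=11$ implies $b_j\le\vartheta+\delta-1/2$. The mirror statements hold for the letter $0$. In particular, $|b_j|\le2$ for all $j$.

At $b_j$, the function $U'$ is touched from above by $U'(b_{j-1})+h_{s_{j-1}}(b_{j-1},\cdot)$ and from below by $U'(b_{j+1})-h_{s_j}(\cdot,b_{j+1})$. Hence $U'$ is differentiable at $b_j$.

Take $j=0$ and suppose that $\tilde b_0\le b_0$. Let $\omega$ and $\tilde\omega$ be the first $k$ letters of the two orbits, where $k\in\{1,2\}$. We claim that

$$\Xi(z)=h_\omega(z,b_k)-h_{\tilde\omega}(z,\tilde b_k)$$

cannot be defined with a positive derivative on all of $[\tilde b_0,b_0]$. Indeed, $U'+h_\omega(\cdot,b_k)$ is minimal at $b_0$, and $U'+h_{\tilde\omega}(\cdot,\tilde b_k)$ is minimal at $\tilde b_0$. Adding the two comparisons gives $\Xi(b_0)\le\Xi(\tilde b_0)$. A positive derivative would thus force $b_0=\tilde b_0$. But then the two first-order conditions give $\Xi'(b_0)=0$.

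Suppose first that $s_0=\tilde s_0$ and $b_1<\tilde b_1$. For $z\in[\tilde b_0,b_0]$ and $z'\in[b_1,\tilde b_1]$, the difference $z'-z$ lies between $b_1-b_0$ and $\tilde b_1-\tilde b_0$. So $(z,z')$ lies in the strip, and (22) gives $\Xi'>0$ with $k=1$. This is impossible. Thus, for equal letters, $b_1<\tilde b_1$ implies $b_0<\tilde b_0$.

Suppose next that $s_0=1$ and $\tilde s_0=0$, still with $\tilde b_0\le b_0$. Both levels are then within $\delta$ of $\vartheta$. So, with $k=2$, we have $\omega=10$ and $\tilde\omega=01$. For $z\in[\tilde b_0,b_0]$ it follows that $b_2\le-z\le\tilde b_2$. As before, all the pairs involved lie in the strip. By (22) and (23),

$$\partial_1h_{10}(z,b_2)\ge\partial_1h_{10}(z,-z)>\partial_1h_{01}(z,-z)\ge\partial_1h_{01}(z,\tilde b_2).$$

Again $\Xi'>0$, which is impossible. Thus $s_0=1$ and $\tilde s_0=0$ imply $b_0<\tilde b_0$.

The reversal $x(t)\mapsto-x(-t)$ carries orbits of $U'$ to orbits of the potential $b\mapsto-U'(-b)$. Applying the two implications to the reversed orbits, and also with the two orbits exchanged, completes the proof. ∎

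**Lemma 5.3.** For each potential that has an orbit, there is a number $R$ with the following properties.

(i) Any two blocks of equal length, taken from the letters of its orbits, have sums that differ by at most one.

(ii) The word frequencies in these blocks converge to those of $s(R)$, uniformly as the length tends to infinity.

(iii) If $R$ is rational, then the levels of every orbit approach, in both directions, those of a periodic orbit with letters $s(R)$. This periodic orbit has zero action, and it is determined by $R$ up to a shift.

*Proof.* By Lemma 5.2, the nonzero values of $s_j-\tilde s_j$ alternate in sign. Shifts of orbits are orbits, so (i) follows.

The least block sum is superadditive in the length, and the greatest is subadditive. Hence there is an $R$ such that, for every $l$, the number $lR$ lies between the least and greatest sums of blocks of length $l$. Let $\Sigma_j$ be the partial sums of the letters of an orbit. Then $D_j=\Sigma_j-jR$ has oscillation at most one. On any stretch where its oscillation is less than one, we have $\Sigma_j=\lfloor jR+\max D\rfloor$, with the maximum taken over that stretch.

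If $R$ is irrational, this applies to every finite stretch. Then (ii) follows from the uniform equidistribution of an irrational rotation.

Let $R=k/l$ in lowest terms. By (i), the integers $D_{j+l}-D_j$ are all nonnegative or all nonpositive. So at most one of them is nonzero in each residue class modulo $l$. Apart from boundedly many positions, the orbit therefore splits into boundedly many stretches on which $D$ is $l$-periodic. The $l$ values of $D$ on such a stretch are distinct modulo one, so their oscillation is less than one. This proves (ii), and it shows that both tails of the letter sequence are shifts of $s(R)$.

Apply Lemma 5.2(i) to an orbit and its shift by $l$. In each tail, the levels are monotone along residue classes, and so they converge. A limit of the teeth gives a periodic orbit. Its action is zero, and hence minimal among cycles.

The action (18) of a regular tooth is strictly convex in $(b,\alpha,\alpha')$. Indeed, the $bb$ entry of its Hessian is at least $7\gamma$, the entries that mix $b$ with $\alpha$ or $\alpha'$ are $O(\gamma)$, and the remaining block is at least three times the identity. The closed chains of regular teeth with given letters, and with levels in $[-5,5]$, form a convex set in these parameters. So the minimizer is unique. ∎

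**Theorem 5.1.** There is a $\gamma_0>0$ with the following property. For each $\gamma\in(0,\gamma_0)$ there is a continuous function $R:[1/3,2/3]\to(0,1)$, whose range contains $[2/5,3/5]$, such that the following statements hold for the cycle problem of (16).

(i) Along every minimizing sequence of cycles, the frequency of every word converges to its frequency in $\sigma(R(\rho))$.

(ii) An optimal cycle exists if and only if $R(\rho)$ is rational. In particular, there is none for uncountably many $\rho$.

(iii) Each rational number in $[2/5,3/5]$ is the value of $R$ on an interval of positive length.

*Proof.* (i) After optimal dilation, a minimizing sequence has $\nu/P\to e/2$ and $\mathcal A=o(\nu)$. By Lemma 5.1, its cycles eventually have anchors. Cut them into elementary links, whose defects sum to $\mathcal A$. By Lemma 5.1 again, all but $o(\nu)$ of the switches lie in regular teeth that have levels in $[-5,5]$ and defect $o(1)$.

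The regular teeth with levels in $[-5,5]$ form a compact set, on which the defect is continuous. Hence $U$ has orbits. Moreover, for fixed $l$, any $l$ consecutive letters form a block of an orbit, provided that they lie in the middle of a sufficiently long run of such teeth with sufficiently small defects. All but $o(\nu)$ positions have this property. Let $R(\rho)$ be the number that Lemma 5.3 assigns to $U$. Lemma 5.3(ii), with $l\to\infty$, gives (i).

The sums $\sum(\alpha_j+\alpha_j')(s_j-\rho)$ along an orbit are bounded, so $|R(\rho)-\rho|\le\delta$.

To prove continuity, take a long segment of an orbit for a nearby parameter $\rho'$. Multiply the parameters of each tooth by $(s-\rho')/(s-\rho)$. This gives a chain for $\rho$ with the same levels, and it changes the cost and the duration of each tooth by $O(|\rho-\rho'|)$. Closing the chain shows that $e$ is Lipschitz in $\rho$. As $\rho'\to\rho$, sufficiently long chains of this kind form a minimizing sequence for $\rho$. By (i), $R(\rho')\to R(\rho)$. Thus $R$ is continuous, and for small $\delta$ it takes values below $2/5$ and above $3/5$.

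(ii) If $R$ is rational, Lemma 5.3(iii) provides a cycle of zero action. Conversely, an optimal cycle is a constant minimizing sequence. Its letter frequencies are rational, so $R$ is rational by (i).

(iii) Let $r=k/l\in[2/5,3/5]$, and suppose that $R^{-1}(r)$ contains no interval. The closures of the nonempty sets $\{R<r\}$ and $\{R>r\}$ then cover $[1/3,2/3]$. They must share a point $\rho_0$, and $R(\rho_0)=r$.

Approach $\rho_0$ through parameters with $R>r$. Each of them has an orbit with $s_0+\dots+s_{l-1}\ge k+1$. By Lemma 5.1 and the Arzelà–Ascoli theorem, we can pass to a limit. We obtain a potential $U^+$ for $\rho_0$, together with an orbit of $U^+$ that satisfies the same inequality.

Long segments of this orbit have bounded action, so they close up into a minimizing sequence. By (i), the number that Lemma 5.3 assigns to $U^+$ is also $r$. Hence both ends of the orbit approach the periodic orbit of Lemma 5.3(iii). That periodic orbit belongs to both $U$ and $U^+$, so $U^+-U$ is constant on its levels. The total defect of our orbit with respect to $U$ is therefore

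$$\lim_{j\to\infty}\big[(U^+-U)(b_j)-(U^+-U)(b_{-j})\big]=0 .$$

Defects are nonnegative, so it is an orbit of $U$. In the same way, parameters with $R<r$ yield an orbit of $U$ with $s_0+\dots+s_{l-1}\le k-1$. This contradicts Lemma 5.3(i). ∎

By Theorem 4.1, the optimal $N$-switch schedules for (16) with $x_0=0$ have, in the limit, the word frequencies of $\sigma(R(\rho))$. They are thus asymptotically Sturmian whenever $R(\rho)$ is irrational.

No special parameter value is needed to see infinitely many patterns. Make $\rho$ a third state variable, with $\dot\rho=1$ in every mode, and take $x_0=(0,0,1/3)$ and $T=1/3$. This is a system of three affine modes in $\mathbb R^3$, and $J^*=0$.

**Corollary 5.1.** Consider this system with $0<\gamma<\gamma_0$.

(i) Let $r\in[2/5,3/5]$ be rational, and let $\omega$ be a finite block of $\sigma(r)$. There is a $c>0$ such that, along any asymptotically optimal sequence, $\omega$ occurs at least $cN$ times for large $N$.

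(ii) Fix a finite set of words. Let $\sigma_N$ be modal sequences of length at most $N+1$, each a concatenation of $o(N)$ powers of these words. Then, for any choice of switching times, the resulting schedules $w_N$ satisfy $\liminf J(w_N)/J_N>1$.

*Proof.* The differences of the modes depend only on $\rho$ and have no $\rho$-component, so they commute. The relaxed minimizer is unique, and its costate vanishes. Its cycle problem at time $t$ is that of (16) with $\rho=1/3+t$. This problem has $\kappa>0$, because $e\ge1$. Part (i) now follows from (15) and Theorem 5.1(i) and (iii).

If (ii) fails, then a subsequence of the $w_N$ is asymptotically optimal. By (15) with $W=A$, only $o(N)$ letters of $\sigma_N$ are lost through arcs that collapse or merge. Choose $r=k/l\in[2/5,3/5]$ in lowest terms, with $2l$ larger than the length of every word in the given set. The sequence $\sigma(r)$ has least period $2l$, so a sufficiently long block of it occurs in no power of these words. That block then occurs only $o(N)$ times in $w_N$, which contradicts (i). ∎

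## VI. Conclusions

When tied modes have commuting differences, the scheduling problem with a large switching budget separates into three parts. The relaxed problem determines the proportions of the modes. The cycle problem (4) governs their order. The cube root of its value determines how the switches are distributed in time. For two modes the cycle problem is solved by alternation. For three modes it may have no periodic solution, and the optimal schedules of a single system may contain infinitely many different periodic patterns in the limit.

Several questions remain open. We have not treated ties among three or more modes whose differences do not commute, nor problems with state or terminal constraints. In the three-mode family, we have not computed $\gamma_0$, proved that $R$ is monotone, or determined the measure of the set of parameters at which $R$ is irrational.
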